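# CONSTANT-SIZE PORTFOLIOS AND APPROXIMATION SCHEMES FOR ROBUST DEMAND RESPONSE WITH DECISION-DEPENDENT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust demand response (DR) model of Chen, Sun, and Yang. It schedules $n$ resources over $T$ periods, under time-invariant capacity, ramping, and smoothness constraints, against budgeted uncertainty sets that depend on the schedule. We assume that every resource can be switched on and off and that no deviation exceeds the scheduled amount. We prove that a random portfolio of $O(\varepsilon^{-16})$ rescaled resources reproduces the convex hull of the original aggregate profiles, up to an $\varepsilon$ fraction of the total capacity in every period. This size is independent of $n$, of $T$, and of the time constants of the resources. We derive a randomized additive approximation scheme for the mixed-integer robust problem, with running time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the input size. For portfolios of small resources, a second scheme competes with the optimum for a slightly larger demand, with an error independent of the shortage penalties. Polynomial dependence on $1/\varepsilon$ is impossible unless $\mathcal{NP}=\mathcal{RP}$, even for portfolios of small resources.

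**Key words.** Robust Optimization, Decision-dependent Uncertainty, Demand Response, Approximation Scheme

**AMS subject classifications.** 90C17, 90C11, 68W25

## 1 Introduction

In robust optimization with decision-dependent uncertainty, a decision changes the disturbances that it has to withstand. Chen, Sun, and Yang [10] study this dependence for continuous decisions. Their motivation is demand response (DR). An aggregator divides a required load reduction among many resources, and a resource that is asked for more can also deviate by more.

We first recall their model. Let $x_{it}$ be the reduction scheduled for resource $i=1,\dots,n$ in period $t=1,\dots,T$. Step $t$ is a *rise* if $x_{it}>x_{i,t-1}$ and a *fall* if $x_{it}<x_{i,t-1}$. After the binary variables are projected out, the operational constraints of [10] read:

$$x_{it}\in\{0\}\cup[x_i^{\min},x_i^{\max}],\qquad -r_i^-\le x_{it}-x_{i,t-1}\le r_i^+,\tag{1.1a}$$

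$$\text{a rise at } t \text{ and a fall at } t'>t \text{ require } t'-t\ge T_i^u,\tag{1.1b}$$

$$\text{a fall at } t \text{ and a rise at } t'>t \text{ require } t'-t\ge T_i^d.\tag{1.1c}$$

Let $C=\sum_i x_i^{\max}$ be the total capacity. The deviations in period $t$ belong to

$$\Xi_t(\boldsymbol x_t)=\Big\{\boldsymbol\xi:\ -\alpha_ix_{it}\le\xi_i\le\beta_ix_{it}\ \ \forall i,\quad \sum_i|\xi_i|\le\Gamma_tC\Big\}.$$

With unit revenues $c_i$, surplus cost $h_t$, shortage penalty $s_t$, and demand $D$, the worst-case cost of the period is

$$f_t(\boldsymbol x_t,D)=\max_{\boldsymbol y\in\boldsymbol x_t+\Xi_t(\boldsymbol x_t)}\ h_t\Big(\sum_iy_i-D\Big)^++s_t\Big(D-\sum_iy_i\Big)^+-\sum_ic_iy_i .$$

The robust DR problem is

$$\mathrm{OPT}(\boldsymbol D)=\min\Big\{F(\boldsymbol x,\boldsymbol D):=\sum_{t=1}^Tf_t(\boldsymbol x_t,D_t)\ :\ \boldsymbol x\text{ satisfies (1.1)}\Big\}.\tag{1.2}$$

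The following assumption is in force throughout. The simulated instances of [10] satisfy it.

**Assumption 1.** *The data are rational and nonnegative, $x_i^{\max},r_i^+,r_i^->0$, and $T_i^u,T_i^d$ are positive integers. Moreover, $x_i^{\min}\le\min\{x_i^{\max},r_i^+,r_i^-\}$ and $\alpha_i,\beta_i\le1$.*

Let $\bar c=\max_ic_i$ and $L_t=h_t+s_t+\bar c$. We call a feasible schedule *$\varepsilon$-optimal* if its cost is at most $\mathrm{OPT}(\boldsymbol D)+\varepsilon C\sum_tL_t$. An additive error is unavoidable, because testing $\mathrm{OPT}=0$ contains the subset sum problem already for $T=1$. We call a portfolio *$\varepsilon$-fine* if $\max_ix_i^{\max}\le\varepsilon^2C/\ln(2T)$.

The complexity literature on decision-dependent uncertainty is mostly negative. References [10; 18] prove $\mathcal{NP}$-hardness, and Reference [19] classifies many further variants. Positive results for the related bilevel linear programs fix a dimension of the inner problem [9]. The polynomial algorithm of [10] for budgeted sets needs a fixed number of periods and objective pieces, and no integer variables. For problem (1.2), Reference [10] gives two heuristics without an accuracy guarantee. It reports that exact formulations stall on hundreds of similar resources and suggests clustering them. Two questions remain. How many resources does a planning model really need? Can (1.2) be solved to a guaranteed accuracy when both $n$ and $T$ are large?

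A second line of work uses the near-convexity of large sums. References [3; 6] bound duality gaps by the Shapley–Folkman argument, and Reference [7] uses randomized rounding, as we do in our last step. These methods rely on a convex cost of the aggregate. Decision dependence destroys that convexity, however small the resources are. Lumpy units alone also make scheduling strongly $\mathcal{NP}$-hard [5].

A third line approximates the aggregate feasible set. References [4; 14] give polytope and battery models for convex resources, and Reference [17] merges identical generators. Sampling a Minkowski sum goes back to [2], and Reference [16] sparsifies sums of norms to a number of terms nearly linear in the dimension. Here the dimension is $T$. We know of no earlier bound for heterogeneous resources of the form (1.1) that is independent of $T$, and of no earlier approximation scheme for (1.2).

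Our contributions are the following.

1. We prove that (1.2) has no fully polynomial additive scheme unless $\mathcal{NP}=\mathcal{RP}$, even for fine portfolios (Theorem 2.1).
2. We prove that $O(\varepsilon^{-16})$ sampled resources represent the convexified aggregate of any portfolio within $\varepsilon C$ in every period, for all horizons at once (Theorem 3.1). For fine portfolios they represent the aggregate itself.
3. We give a randomized scheme that finds an $\varepsilon$-optimal schedule for arbitrary $n$ and $T$. For fine portfolios we also give a guarantee, relative to a slightly larger demand, that does not involve the shortage penalties (Theorem 4.1).

Section 2 contains the hardness result. Section 3 proves the representation theorem, and Section 4 applies it to (1.2). Section 5 concludes.

## 2 Computational Complexity

For fine portfolios with decision-independent uncertainty, linear programming and rounding give a fully polynomial scheme (Remark 4.4). We first show that decision dependence rules this out.

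**Theorem 2.1.** *Unless $\mathcal{NP}=\mathcal{RP}$, no randomized algorithm finds an $\varepsilon$-optimal schedule with probability at least $1/2$ in time polynomial in the input size and $1/\varepsilon$. This holds even for $\varepsilon^2$-fine portfolios whose resources differ only in $T_i^u$.*

*Proof of Theorem 2.1.* We reduce from exact cover by 3-sets, which is $\mathcal{NP}$-complete [12]. Let $S_1,\dots,S_\nu$ be triples whose union is $\{1,\dots,\omega\}$, with $\nu$ large. Set
$$G=\nu^5,\qquad a_v=Gv,\qquad b_e=G(\nu+1)e,\qquad T=b_\omega+1.$$
The differences $b_e-a_v$ are distinct positive multiples of $G$.

For each pair $(v,e)$ with $e\in S_v$, create $R$ resources with $x^{\min}=x^{\max}=r^\pm=1/R$, $T^u=b_e-a_v$, $T^d=T$, $c=0$, and $\alpha=\beta=1$. Then $C=3\nu$, and each resource is on during at most one interval. Such a resource is *early* if this interval is $[a_v,b_e-1]$ and *late* if it is $[a_v+1,b_e]$. Write $X_t=\sum_ix_{it}$, and let $X^{\rm late}$ be the aggregate when all resources are late.

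Call $t$ *ordinary* if $t\notin\{a_1,\dots,a_\nu\}$. In ordinary periods set $\Gamma_t=0$, $h_t=s_t=\nu^5T$, and $D_t=X_t^{\rm late}$, except that $D_{b_e}=X^{\rm late}_{b_e}-1$. In period $t=a_v$ set $D_t=0$, $h_t=s_t=1$, and $\Gamma_tC=3v-2$. With $y_v=X_{a_v}-3(v-1)$, this period costs
$$6(v-1)+g(y_v),\qquad g(y)=y+\min\{1,y\}.$$
Let $F_0=3\nu(\nu-1)+4\omega/3$.

($\Longrightarrow$) Given an exact cover, make the resources of its sets early and all others late. The cost is $F_0$.

($\Longleftarrow$) Suppose a schedule costs at most $F_0+1/10$. All period costs are nonnegative, so
$$\eta:=\sum_{t\text{ ordinary}}|X_t-D_t|=O(\nu^{-3}/T).$$
Put $t_0=a_\nu+1$. Since $D_1=D_T=0$ and $D_{t_0}=C$, the resources that are on at $1$, off at $t_0$, or on at $T$ have total capacity at most $\eta$. Only these resources can fall up to $t_0$ or rise after $t_0$.

The variation of $X$ over the steps outside $\bigcup_v\{a_v,a_v+1\}\cup\bigcup_e\{b_e,b_e+1\}$ is at most $2\eta$. Hence at those steps a capacity of at most $3\eta$ rises up to $t_0$, and at most $3\eta$ falls after $t_0$. Apart from capacity $7\eta$, every resource therefore rises at $a_v$ or $a_v+1$ and falls at $b_e$ or $b_e+1$, for some $(v,e)$.

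Such a resource is on for at least $T^u$ periods. If $(v,e)$ is not its own pair, it is on for at least $T^u+G-1$ periods. If the resources using a wrong pair have capacity $w$, then
$$\sum_tX_t^{\rm late}-7\eta T+(G-1)w\ \le\ \sum_tX_t\ \le\ \sum_tX^{\rm late}_t+3\nu^2+\eta .$$
Thus all resources use their own pair, apart from capacity $O(\nu^{-3})$.

Let $z_{ve}$ be the capacity of the resources of pair $(v,e)$ that use their own pair and are on at $a_v$. Let $z_v=\sum_ez_{ve}\in[0,3]$. Then $y_v=z_v+O(\nu^{-3})$. A resource that uses its own pair and is off at $b_e$ must be on at $a_v$. The demand at $b_e$ therefore gives
$$\sum_vz_{ve}\ge1-O(\nu^{-3})\quad\text{for every } e.\tag{2.1}$$
On $[0,3]$ we have $g(z)\ge\frac43z+\frac13\min\{z,3-z\}$. Together with (2.1) and the cost bound, this yields
$$\sum_v\min\{z_v,3-z_v\}\le\tfrac3{10}+o(1),\qquad\sum_vz_v\le\omega+\tfrac3{40}+o(1).$$
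The sets with $z_v>3/2$ cover every element, by (2.1) and the first inequality. Three times their number is less than $\omega+1$. They form an exact cover.

Finally, $\varepsilon=1/(10C\sum_tL_t)$ is inverse polynomial in $\nu$ and does not depend on $R$. Taking $R=\lceil\varepsilon^{-4}\ln(2T)\rceil$ completes the reduction. ■

## 3 Portfolio Reformulation

For a portfolio $\mathcal P$, let $\mathcal A_T(\mathcal P)\subset\mathbb R^T$ be the set of aggregate profiles $(\sum_ix_{it})_{t=1}^T$ of schedules satisfying (1.1). Let $\operatorname{dist}$ denote the Hausdorff distance in the maximum norm. From now on, $k\ge2$ is a power of two, and all constants in $O(\cdot)$ are absolute.

A *$k$-core* of $\mathcal P$ is constructed as follows. Draw $m=k^{12}$ resources independently, choosing $i$ with probability $x_i^{\max}/C$. Make $B=k^2(80k^2+3)$ copies of each. Rescale every copy to capacity $C/(mB)$ by multiplying $x^{\min},x^{\max},r^+,r^-$ by a common factor. The core has $O(k^{16})$ resources.

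**Theorem 3.1.** *For every portfolio $\mathcal P$, a $k$-core $\mathcal P'$ satisfies*
$$\mathbb E\ \sup_{T\ge1}\ \operatorname{dist}\big(\mathcal A_T(\mathcal P'),\ \operatorname{conv}\mathcal A_T(\mathcal P)\big)=O(C/k).$$

We use three standard facts [8]. Here $\boldsymbol\sigma$ is a vector of independent uniform signs.

- *Symmetrization.* For independent copies $\theta_1,\dots,\theta_m$ of a finitely supported $\theta$ and a uniformly bounded class of functions $g$,
$$\mathbb E\sup_g\Big|\sum_i\big(g(\theta_i)-\mathbb Eg(\theta)\big)\Big|\le2\,\mathbb E\sup_g\Big|\sum_i\sigma_ig(\theta_i)\Big|.$$
- *Maximal inequality.* For $M$ vectors $\boldsymbol v$ of Euclidean norm at most one, $\mathbb E\max_{\boldsymbol v}|\boldsymbol\sigma^\top\boldsymbol v|\le\sqrt{2\ln(2M)}$.
- *Bounded differences.* If $Y$ is a function of independent variables, and changing the $i$-th changes $Y$ by at most $b_i$, then $\mathbb P(Y>\mathbb EY+u)\le\exp(-2u^2/\sum_ib_i^2)$.

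**Corollary 3.2.** *If $\mathcal P$ is $\varepsilon$-fine for horizon $T$, then $\mathbb E\operatorname{dist}(\mathcal A_T(\mathcal P'),\mathcal A_T(\mathcal P))\le\varepsilon C+O(C/k)$.*

*Proof of Corollary 3.2.* A point of $\operatorname{conv}\mathcal A_T(\mathcal P)$ is the expected aggregate of independent random schedules of the resources. Since $\sum_i(x_i^{\max})^2\le\varepsilon^2C^2/\ln(2T)$, the aggregate deviates by more than $\varepsilon C$ in some period with probability at most $2T(2T)^{-2}<1$. Now apply Theorem 3.1. ■

The main difficulty in Theorem 3.1 is to show that the core cannot do more than the portfolio. By duality, we must exclude a price signal that rewards precisely the sampled resources, although a signal has arbitrarily many entries. Section 3.1 studies one resource. Section 3.2 treats signals with few nonzero entries, and Section 3.3 reduces all signals to these.

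### 3.1 Trajectories of a Single Resource

Rescale a resource to capacity one and replace ramp limits above one by one. The result is its *type* $\theta=(\mu,r^+,r^-,T^u,T^d)$, with $\mu\le r^\pm\le1$. The *admissible levels* are $\{0\}\cup[\mu,1]$. A *trajectory* is a sequence indexed by $\mathbb Z$ that satisfies (1.1). Every schedule on $\{1,\dots,T\}$ extends to a trajectory by constants.

Let $\tau_0=\max\{T^u,T^d,\lceil1/r^+\rceil,\lceil1/r^-\rceil\}$, and let $\tau=\tau(\theta)$ be the least power of two with $\tau\ge\tau_0$. A *window* for $\theta$ consists of $4k\tau$ consecutive periods. Its first $4\tau$ periods are its *buffer*.

**Lemma 3.3.** *For every type the following hold.*

*(i) One can pass monotonically between admissible levels $a$ and $b$, respecting (1.1a), in $\lceil|a-b|/r\rceil\le\tau$ steps, where $r$ is the relevant ramp limit.*

*(ii) Every trajectory has total variation at most $40k$ on a window.*

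*(iii) Given finitely many consecutive windows and one trajectory for each, some trajectory agrees with each given one on its window outside the buffer. Its values on a window depend only on the trajectories given for that window and the preceding one.*

*Proof of Lemma 3.3.* (i) For $a<b$, traverse the levels $\min\{b,a+jr\}$, $j=0,1,\dots$, in the required direction. They are admissible because $r\ge\mu$.

(ii) Consider $\tau_0$ consecutive steps. If $\tau_0=T^u$, no fall follows a rise among them, so the variation is at most $2$. If $\tau_0=\lceil1/r^+\rceil$, the rises sum to at most $2$, and hence the falls sum to at most $3$. The other two cases are symmetric. A window is covered by $8k$ such stretches.

(iii) In each buffer except the first, hold the previous level for $\tau$ steps. During the next $\tau$ steps, move to the level that the new trajectory has at the end of the buffer. Hold that level until the buffer ends. Rises and falls from different parts are more than $\tau$ steps apart, so (1.1b) and (1.1c) hold. ■

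We refer to (iii) as *patching*. It shows that a bounded number of copies convexifies a resource over any horizon.

**Lemma 3.4.** *Let $\bar x$ be a convex combination of trajectories of one type. For every $T$, some average of $B$ trajectories is within $4/k$ of $\bar x$ in all periods $1,\dots,T$.*

*Proof of Lemma 3.4.* Write $\bar x=\sum_j\lambda_jx^j$ and fix a window. Give step $t$ the weight $\sum_j\lambda_j|x^j_t-x^j_{t-1}|$. The total weight is at most $40k$. Cutting whenever the running weight exceeds $1/k$ divides the window into at most $40k^2+1$ blocks, each with internal weight at most $1/k$.

For each $x^j$, record its first value and its internal variation in every block. By Carathéodory's theorem, a convex combination of at most $80k^2+3$ trajectories has the same mean record. It is within $2/k$ of $\bar x$ on the window. Round its coefficients to multiples of $k/B$, preserving their sum. This gives an average of $B/k$ trajectories within $3/k$ of $\bar x$ on the window.

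Cover $\{1,\dots,T\}$ by consecutive windows and patch. We obtain $B/k$ trajectories whose average is within $3/k$ of $\bar x$ outside the buffers. Repeat with the windows shifted by $0,4\tau,\dots,4(k-1)\tau$. Each period lies in a buffer for exactly one shift, so the overall average has error at most $4/k$. ■

The next lemma describes what a resource can do at a few prescribed times. The idea of comparing time differences with finitely many thresholds is familiar from timed automata [1]. Define the grid
$$\mathcal G_\theta=\{0\}\cup\big(\{\mu+j/k^3:j=0,1,\dots\}\cap[0,1]\big).$$

**Lemma 3.5.** *Fix a type and an integer $N\le k^2$.*

*(i) For admissible levels $v_1,\dots,v_N$, there is a system of at most $N^2$ inequalities of the form $t_b-t_a\ge\text{integer}$ with the following property. It holds at integers $t_1<\dots<t_N$ if and only if some trajectory has $x_{t_a}=v_a$ for all $a$. The system and the values of such a trajectory are computable in polynomial time.*

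*(ii) For every trajectory $x$ and all $t_1<\dots<t_N$, some trajectory $x'$ has $x'_{t_a}\in\mathcal G_\theta$ and $|x'_{t_a}-x_{t_a}|\le1/k$ for all $a$.*

*Proof of Lemma 3.5.* (i) Call an index $a$ a *move* if $v_{a+1}\ne v_a$, and let $n_a$ be its number of steps in Lemma 3.3(i). Set $w_a=T^u-1$ if $a$ goes up and the next move goes down. Set $w_a=T^d-1$ in the opposite case, and $w_a=0$ otherwise. The system is
$$t_{b+1}-t_a\ \ge\ \sum_{a\le c\le b}n_c+\sum_{a\le c<b}w_c\qquad\text{for all moves } a\le b,\tag{3.1}$$
where the sums run over moves.

For necessity, note that $(t_c,t_{c+1}]$ contains at least $n_c$ steps in the direction of move $c$. Mark $n_c$ of them. By (1.1b) and (1.1c), at least $w_c$ unmarked steps separate them from the marked steps of the next move. Counting the steps in $(t_a,t_{b+1}]$ gives (3.1).

For sufficiency, execute each move in consecutive steps, as early as possible after time $t_c$ and after the wait that follows the preceding move. Keep the level constant otherwise. By induction, move $b$ ends at the maximum, over moves $a\le b$, of $t_a$ plus the right side of (3.1). This is at most $t_{b+1}$. The waits ensure (1.1b) and (1.1c).

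(ii) Let $u_1<u_2<\cdots$ be the distinct nonzero values among the $x_{t_a}$, and put $u_0=\mu$. Keep the value $0$, and map $u_j$ to
$$\mu+k^{-3}\sum_{i=1}^j\lfloor k^3(u_i-u_{i-1})\rfloor\in\mathcal G_\theta .$$
This map is nondecreasing, increases no distance, and changes each value by at most $N/k^3\le1/k$. Each new move thus has the direction of the old move and needs no more steps. Execute it within the steps assigned to the old move in (i). ■

### 3.2 Sparse Prices

A *price* is a finitely supported real sequence $p$ on $\mathbb Z$. Define
$$\phi_\theta(p)=\max\{p^\top x:\ x\text{ is a trajectory of type }\theta\},\qquad e_\theta(p)=\phi_\theta(p)-\Big(\sum_tp_t\Big)^+ .$$
The *excess* $e_\theta(p)$ is the gain over the best constant trajectory. It lies in $[0,\|p\|_1]$, vanishes when $p$ has one sign, and is $2$-Lipschitz in $\|\cdot\|_1$.

Let $\|p\|_*=\max_t|\sum_{t'\le t}p_{t'}|$. If $p$ and $p'$ are supported in a common window for $\theta$, then summation by parts and Lemma 3.3(ii) give
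$$|e_\theta(p)-e_\theta(p')|\le42k\,\|p-p'\|_* .\tag{3.2}$$

Let $\mathcal S$ be the set of prices with entries in $k^{-2}\mathbb Z$ and $\|p\|_1\le1$. For every price $p$ there is $p'\in\mathcal S$ with
$$\operatorname{supp}p'\subseteq\operatorname{supp}p,\qquad\big\|p-\|p\|_1\,p'\big\|_*\le\|p\|_1/k^2 .\tag{3.3}$$
To obtain it, round the partial sums of the positive and negative parts of $p/\|p\|_1$ down to multiples of $k^{-2}$.

**Lemma 3.6.** *For any $m=k^{12}$ types $\theta_1,\dots,\theta_m$, there is a set $\mathcal V\subset[-1,1]^m$ with $\ln|\mathcal V|=O(k^4\log k)$ such that, for each $p\in\mathcal S$, some $\boldsymbol v\in\mathcal V$ satisfies $|e_{\theta_i}(p)-v_i|\le1/k$ for all $i$.*

*Proof of Lemma 3.6.* Put $N=k^2$. A price in $\mathcal S$ is described by times $t_1<\dots<t_N$ and by its entries at those times. There are at most $(2N+1)^N$ choices of entries. In the definition of $e_{\theta_i}(p)$, allow only trajectories with values in $\mathcal G_{\theta_i}$ at these times, and call the result $v_i$. By Lemma 3.5(ii), the error is at most $1/k$.

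By Lemma 3.5(i), $\boldsymbol v$ is determined by the entries and by the truth values of $H\le mN^2(k^3+2)^N$ linear inequalities in $(t_1,\dots,t_N)$. The times are integers, so we may move the thresholds to half-integers. An arrangement of $H$ hyperplanes in $\mathbb R^N$ has at most $(H+1)^N$ open cells. Hence $|\mathcal V|\le(2N+1)^N(H+1)^N$. ■

### 3.3 Arbitrary Prices

A price may interact with fast and slow resources in different ways, and the number of time scales is unbounded. We show that the places where a price offers a significant excess have bounded total weight, once nested intervals of almost equal weight are counted together. The proof uses the shifting technique [15] and an energy increment argument in the spirit of [11].

**Proposition 3.7.** *For any $m=k^{12}$ types,*
$$\mathbb E_{\boldsymbol\sigma}\sup_{\|p\|_1\le1}\Big|\sum_{i=1}^m\sigma_i\phi_{\theta_i}(p)\Big|=O(m/k).$$

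*Proof of Proposition 3.7.* Define $j_i$ by $2^{j_i}=4k\tau(\theta_i)$, and let $J=\max_ij_i$. Fix $p$ with $\|p\|_1\le1$. For a set $I$ of periods, write $p(I)=\sum_{t\in I}p_t$, let $w(I)=\sum_{t\in I}|p_t|$ be its *weight*, and let $p_I$ be the restriction of $p$ to $I$.

*Step 1: Localization.* For a shift $u\in\{0,\dots,2^J-1\}$, an *interval of order $j$* is a set $u+a2^j+\{1,\dots,2^j\}$ with $a\in\mathbb Z$ and $0\le j\le J$. We ignore intervals of weight zero. Any two intervals are nested or disjoint, and those of order $j_i$ are windows for $\theta_i$. Put
$$H_i(u)=\sum_{I\text{ of order }j_i}\phi_{\theta_i}(p_I).$$
Subadditivity gives $\phi_{\theta_i}(p)\le H_i(u)$. Patching the optimal trajectories of the windows shows that the difference is at most the weight of the buffers. For uniform $u$, a period lies in a buffer with probability $1/k$. Thus
$$|\phi_{\theta_i}(p)-\mathbb E_uH_i(u)|\le1/k .\tag{3.4}$$
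Now fix $u$ and write
$$H_i(u)=A(j_i)+\sum_{I\text{ of order }j_i}e_{\theta_i}(p_I),\qquad A(j)=\sum_{I\text{ of order }j}p(I)^+ .\tag{3.5}$$
The function $A$ is nonincreasing and takes values in $[0,1]$.

*Step 2: Active pairs.* For $\ell\ge0$, the *$\ell$-cells* are the maximal intervals of weight at most $2^{-\ell}$, together with the singletons of larger weight. They partition the support of $p$, and these partitions become finer as $\ell$ grows. For $t$ in an $\ell$-cell $Q$, let $g_\ell(t)=p(Q)/w(Q)$.

In the inner product with weights $|p_t|$, the functions $g_\ell$ are the orthogonal projections of $\operatorname{sign}(p)$ onto increasing subspaces. Their squared norms are at most one. With $b=2\log_2k$, Pythagoras' theorem and telescoping give
$$\sum_{\ell\ge0}\sum_t|p_t|\,\big(g_{\ell+b}(t)-g_\ell(t)\big)^2\le b .$$
Call a pair $(\ell,Q)$, where $Q$ is an $\ell$-cell, *active* if
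$$\sum_{t\in Q}|p_t|\,\big(g_{\ell+b}(t)-g_\ell(t)\big)^2>2^{-\ell}k^{-4}.$$
Then
$$\sum_{(\ell,Q)\text{ active}}2^{-\ell}\le bk^4 .\tag{3.6}$$
Each interval $I$ *belongs* to exactly one pair $(\ell,Q)$, determined by $2^{-\ell-1}<w(I)\le2^{-\ell}$ and $I\subseteq Q$.

*Step 3: Inactive pairs contribute little.* Let $I$ belong to an inactive pair $(\ell,Q)$, and put $a=p(Q)/w(Q)$. Every $(\ell+b)$-cell that meets $I$ lies in $I$, since it is a singleton or is lighter than $I$. An initial segment of $I$ therefore consists, on the support of $p$, of whole $(\ell+b)$-cells and part of at most one further cell. That cell is not a singleton, so its weight is at most $2^{-\ell}k^{-2}$.

On the whole cells, the sum of $p_t-a|p_t|$ equals the sum of $|p_t|(g_{\ell+b}(t)-g_\ell(t))$. By inactivity and the Cauchy–Schwarz inequality, its absolute value is at most $2^{-\ell}k^{-2}$. The partial cell adds at most twice this amount. Hence
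$$\big\|p_I-a|p_I|\big\|_*\le3\cdot2^{-\ell}k^{-2}\le6w(I)/k^2 .$$
The price $a|p_I|$ has one sign. If $I$ has order $j_i$, then (3.2) gives $e_{\theta_i}(p_I)=O(w(I)/k)$.

*Step 4: Active pairs are described by sparse prices.* The intervals belonging to a pair $(\ell,Q)$ form a chain, since two disjoint ones would together weigh more than $Q$. For an active pair, divide $(2^{-\ell-1},2^{-\ell}]$ into $k$ equal ranges and group the chain by weight. Call the nonempty groups *runs*. The orders occurring in a run are consecutive, with one interval of each order.

For a run $\rho$, let $I_\rho$ be its smallest interval and put $w_\rho=w(I_\rho)$. Let $M_\rho$ be the set of indices $i$ such that the order $j_i$ occurs in $\rho$. Approximate $p_{I_\rho}$ by $w_\rho p'$ as in (3.3), and let $\boldsymbol v^\rho\in\mathcal V$ be the vector that Lemma 3.6 assigns to $p'$.

Suppose $I\in\rho$ has order $j_i$. Then $\|p_I-p_{I_\rho}\|_1\le w(I)/k$. Both $p_{I_\rho}$ and $p'$ are supported in $I$, which is a window for $\theta_i$. The Lipschitz bound, (3.2), (3.3), and Lemma 3.6 give
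$$|e_{\theta_i}(p_I)-w_\rho v_i^\rho|\le45\,w(I)/k .$$
The intervals of order $j_i$ have total weight at most one. Combining this with Step 3 and (3.5), we obtain
$$H_i(u)=A(j_i)+\sum_{\rho:\ i\in M_\rho}w_\rho v_i^\rho+O(1/k).\tag{3.7}$$
Moreover,
$$\sum_\rho w_\rho\le bk^5,\qquad\sum_\rho w_\rho|M_\rho|\le m .\tag{3.8}$$
The first bound follows from (3.6). For the second, fix $i$. The runs with $i\in M_\rho$ contain distinct intervals of order $j_i$, so their weights $w_\rho$ sum to at most one.

*Step 5: Random signs.* Let $M$ range over the nonempty sets of the form $\{i:j'\le j_i\le j''\}$. There are at most $m^2$ of them. Define
$$Z(\boldsymbol\sigma)=\max_M\ \max_{\boldsymbol v\in\mathcal V\cup\{\boldsymbol 1\}}\ |M|^{-1/2}\Big|\sum_{i\in M}\sigma_iv_i\Big| .$$
This variable depends on neither $p$ nor $u$. The maximal inequality gives $\mathbb EZ=O(k^2\sqrt{\log k})$.

Since $A$ is monotone, $(A(j_i))_i$ is a nonnegative combination of indicators of such sets $M$, with total coefficient at most one. By (3.7), (3.8), and the Cauchy–Schwarz inequality,
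$$\Big|\sum_i\sigma_iH_i(u)\Big|\le Z\sqrt m+Z\sum_\rho w_\rho\sqrt{|M_\rho|}+O(m/k)\le Z\sqrt m\,\big(1+\sqrt{bk^5}\big)+O(m/k).$$
By (3.4), the same bound holds for $|\sum_i\sigma_i\phi_{\theta_i}(p)|$, simultaneously for all $p$. Its expectation is $O(k^{9/2}\sqrt m\log k+m/k)$. This is $O(m/k)$ because $\sqrt m=k^6$. ■

*Proof of Theorem 3.1.* Let $\theta$ be the type of one random draw, and let $\theta_1,\dots,\theta_m$ be the sampled types. The support functions of $\operatorname{conv}\mathcal A_T(\mathcal P)$ and $\operatorname{conv}\mathcal A_T(\mathcal P')$ are $C\,\mathbb E\phi_\theta(p)$ and $\frac Cm\sum_i\phi_{\theta_i}(p)$. The Hausdorff distance of two compact convex sets in the maximum norm is the largest difference of their support functions over $\|p\|_1\le1$. For every $T$, it is therefore at most
$$C\sup_{\|p\|_1\le1}\Big|\frac1m\sum_i\phi_{\theta_i}(p)-\mathbb E\phi_\theta(p)\Big|,$$
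where $p$ ranges over prices on $\mathbb Z$. By symmetrization and Proposition 3.7, this has expectation $O(C/k)$. Lemma 3.4, applied to the $B$ copies of each sampled resource, shows that $\mathcal A_T(\mathcal P')$ is within $4C/k$ of its convex hull. ■

## 4 Application in Robust Demand Response Portfolio Management

We now solve the nonconvex problem on a core and transfer its solution to the real resources. Write $\boldsymbol D+\delta$ for the demand raised by $\delta$ in every period.

**Theorem 4.1.** *There is an absolute constant $\kappa$ such that the following hold for every $\varepsilon\in(0,1)$ and every instance of (1.2), of input size $\mathcal L$, satisfying Assumption 1.*

*(i) In time $2^{\mathrm{poly}(1/\varepsilon)}\mathcal L^{O(1)}$, one can compute a feasible schedule that is $\varepsilon$-optimal with probability at least $1/2$.*

*(ii) Suppose the portfolio is $\varepsilon$-fine, and put $\delta=\kappa\varepsilon C$. In time $\mathcal L^{\mathrm{poly}(1/\varepsilon)}$, one can compute a feasible schedule $\boldsymbol x$ that satisfies, with probability at least $1/2$,*
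$$F(\boldsymbol x,\boldsymbol D)\le\mathrm{OPT}(\boldsymbol D+\delta)+2\delta\sum_t(h_t+\bar c).$$

Part (ii) is meant for the regime $s_t\gg h_t+\bar c$, which is the one used in the experiments of [10]. In both parts, the constraints (1.1) hold exactly.

### 4.1 Network Models of a Resource

A *network* for a type is a layered directed graph with layers $1,\dots,T$ and a level at each node, such that every path through all layers gives a feasible schedule. Convex combinations of paths are unit flows. We use the maximum norm and the weighted mean
$$\|y\|_L=\sum_tL_t|y_t|\Big/\sum_tL_t\ \le\ \|y\|_\infty .$$
We may assume $\sum_tL_t>0$. The construction in part (a) below adapts the finite sets of output levels used for a single generator in [13].

**Lemma 4.2.** *Every type has*

*(a) a network with $O(kT^3)$ nodes per layer whose paths approximate every feasible schedule within $1/k$ in $\|\cdot\|_\infty$;*

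*(b) a network with $2^{O(k^2\log k)}$ nodes per layer whose paths approximate every feasible schedule within $O(1/k)$ in $\|\cdot\|_L$.*

*Each is computable in time polynomial in its stated size and $\mathcal L$.*

*Proof of Lemma 4.2.* (a) Given a feasible $x$, consider the following polytope of vectors $x'$. Require $x'_t=0$ where $x_t=0$, and
$$\max\{\mu,\lfloor kx_t\rfloor/k\}\le x'_t\le\lceil kx_t\rceil/k$$
elsewhere. Require each increment to lie in $[0,r^+]$, $\{0\}$, or $[-r^-,0]$, according to the sign of the increment of $x$. The polytope contains $x$. All its points are feasible and within $1/k$ of $x$.

At a vertex, each coordinate is linked to a tight bound by tight increment constraints. It therefore equals $a+ir^++jr^-$, where $a\in\{\mu,0,1/k,\dots,1\}$ and $i,j$ are integers with $|i|,|j|\le T$. A node records one of these $O(kT^2)$ levels, together with the direction and time of the latest nonzero step, if any. This information suffices to enforce (1.1) on the arcs.

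(b) Among the $k$ shifts of the windows by multiples of $4\tau$, choose one whose buffers carry at most a $1/k$ fraction of $\sum_tL_t$. Let $I$ be a window intersected with $\{1,\dots,T\}$, and write $L(I)=\sum_{t\in I}L_t$. Cut $I$ greedily into at most $k^2$ blocks, each of which weighs at most $L(I)/k^2$ without its first period.

By Lemma 3.5(i), we can list one trajectory for every realizable assignment of levels in $\mathcal G_\theta$ to these first periods. The list has at most $(k^3+2)^{k^2}$ entries. For a feasible $x$, Lemma 3.5(ii) gives a listed $x'$ within $1/k$ of $x$ at the first periods. By Lemma 3.3(ii),
$$\sum_{t\in I}L_t|x_t-x'_t|\le L(I)/k+80k\cdot L(I)/k^2 .$$
Choose one entry for each window and patch. The buffers add at most $1/k$ to the error. By Lemma 3.3(iii), a node needs to record only the entries chosen for the current and the preceding window. ■

### 4.2 Resource Classes

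Round each $\alpha_i$ and $\beta_i$ down to a multiple of $1/k$, and each $c_i$ down to a multiple of $\bar c/k$. Resources with equal rounded parameters form a *class*. There are $q\le(k+1)^3$ classes. The parameters in (1.1) are not rounded.

With the rounded parameters, the period cost depends only on the vector $\boldsymbol z\in\mathbb R_+^q$ of class totals. Indeed, deviations can be summed within a class without using more budget, and a class deviation can be split in proportion to the $x_{it}$. Denote this cost by $\psi_t(\boldsymbol z,D)$. It is the larger of the values of two linear programs.

**Lemma 4.3.** *Let $g$ and $g'$ be, in either order,*

- *the functions $\psi_t(\boldsymbol z,\cdot)$ and $\psi_t(\boldsymbol z',\cdot)$, where $\|\boldsymbol z-\boldsymbol z'\|_1\le d$; or*
- *the functions $f_t(\boldsymbol x_t,\cdot)$ and $\psi_t(\boldsymbol z,\cdot)$, where $\boldsymbol z$ lists the class totals of a feasible $\boldsymbol x_t$ and $d\ge C/k$.*

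*Then, for every $D$,*
$$g(D)\le g'(D)+4dL_t,\tag{4.1}$$
$$g(D)\le g'(D+2d)+4d(h_t+\bar c).\tag{4.2}$$

*Proof of Lemma 4.3.* Take a worst-case deviation for $g$, and truncate each coordinate to its interval for $g'$. These intervals contain zero, so the budget constraint remains satisfied.

In the first case, the realized class totals change by at most $2d$ in $\|\cdot\|_1$. In the second case, we work with individual resources. Their realized reductions change by at most $C/k$ in $\|\cdot\|_1$, and rounding the revenues contributes at most $2\bar cC/k$.

In both cases, the total reduction changes by at most $2d$ and the revenue by at most $3d\bar c$. This gives (4.1). If the demand for $g'$ is raised by $2d$, its shortage is at least that for $g$, and its surplus is smaller by at most $4d$. This gives (4.2). ■

### 4.3 Approximation Schemes

Let $C_j$ be the capacity of class $j$. A resource of this class is *large* if its capacity exceeds $C_j/k^2$, and *small* otherwise.

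---

**Algorithm 4.1** Core Scheduling and Disaggregation

**Input:** $k$, a planning demand $\boldsymbol D'$, and one of $\|\cdot\|_\infty$, $\|\cdot\|_L$, with its networks from Lemma 4.2.

1. In each class, keep the large resources and replace the small resources by a $k$-core.
2. Form the product of the networks of the kept resources and the core resources. Find a path whose class totals $\hat{\boldsymbol z}$ minimize $\Psi(\boldsymbol z,\boldsymbol D')=\sum_t\psi_t(\boldsymbol z_t,D'_t)$.
3. In each class, solve a linear program for unit flows in the networks of the small resources. Minimize the chosen norm of the difference between their aggregate and the aggregate of the core in Step 2.
4. Draw one path from the flow of each small resource, independently. Return these schedules together with the schedules of the large resources from Step 2.

---

*Proof of Theorem 4.1.* Every returned schedule comes from a path, so it is feasible. Step 1 leaves $O(k^{19})$ resources, and Step 2 is a shortest path problem. Its layers have $2^{\mathrm{poly}(k)}$ nodes with networks (b), and $(kT)^{\mathrm{poly}(k)}$ nodes with networks (a). The linear programs in Step 3 use the individual networks only. This proves the time bounds for $k=O(1/\varepsilon)$.

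Let $\Delta_j$ be the Hausdorff distance in Theorem 3.1 for the small resources of class $j$ and their core. By Markov's inequality, $\sum_j\Delta_j=O(C/k)$ with probability at least $7/8$. Condition on this event. For arrays of class totals, write $\|\boldsymbol z\|=\sum_j\|(z_{jt})_t\|$ in the chosen norm, and let $\boldsymbol z(\boldsymbol x)$ be the class totals of a schedule $\boldsymbol x$.

Theorem 3.1 and Lemma 4.2 are used in both directions. First, for every feasible $\boldsymbol x^*$, some path of the product network has class totals $\boldsymbol z^\circ$ with
$$\|\boldsymbol z^\circ-\boldsymbol z(\boldsymbol x^*)\|=O(C/k).\tag{4.3}$$
Second, the aggregate of each core in Step 2 is within $\Delta_j$ of the convexified aggregate of the small resources. Flows approximate every point of the latter set within $O(C_j/k)$. Thus the class totals $\bar{\boldsymbol z}$ after Step 3 satisfy
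$$\|\bar{\boldsymbol z}-\hat{\boldsymbol z}\|=O(C/k).\tag{4.4}$$

Let $\boldsymbol x$ be the output of Step 4. The variable $z_{jt}(\boldsymbol x)$ has mean $\bar z_{jt}$ and variance at most $\sum_{i\text{ small in }j}(x_i^{\max})^2\le C_j^2/k^2$. Hence
$$Y_t:=\sum_j|z_{jt}(\boldsymbol x)-\bar z_{jt}|\quad\text{satisfies}\quad\mathbb EY_t\le C/k .\tag{4.5}$$

(i) Use $\|\cdot\|_L$ and $\boldsymbol D'=\boldsymbol D$, and let $\boldsymbol x^*$ be optimal. By (4.5), $\|\boldsymbol z(\boldsymbol x)-\bar{\boldsymbol z}\|\le8C/k$ with probability at least $7/8$. Put $E=(C/k)\sum_tL_t$. Apply (4.1) period by period, using (4.3) and (4.4):
$$F(\boldsymbol x,\boldsymbol D)\le\Psi(\hat{\boldsymbol z},\boldsymbol D)+O(E)\le\Psi(\boldsymbol z^\circ,\boldsymbol D)+O(E)\le\mathrm{OPT}(\boldsymbol D)+O(E).$$
A sufficiently large $k=O(1/\varepsilon)$ proves the claim.

(ii) Use $\|\cdot\|_\infty$, and let $k$ be the least power of two with $k\ge1/\varepsilon$. Changing the path of resource $i$ changes $Y_t$ by at most $x_i^{\max}$. Since the portfolio is $\varepsilon$-fine, the bounded differences inequality gives
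$$\mathbb P\Big(\max_tY_t>C/k+2\varepsilon C\Big)\le T(2T)^{-8}<1/8 .$$
Outside this event, there is a fixed multiple $d$ of $\varepsilon C$, with $d\ge C/k$, such that
$$\|\boldsymbol z_t(\boldsymbol x)-\hat{\boldsymbol z}_t\|_1\le d,\qquad\|\boldsymbol z^\circ_t-\boldsymbol z_t(\boldsymbol x^*)\|_1\le d\qquad\text{for all }t.$$
The multiple is an absolute constant and does not depend on $\boldsymbol D'$ or $\boldsymbol x^*$. Run the algorithm with $\boldsymbol D'=\boldsymbol D+4d$, and let $\boldsymbol x^*$ be optimal for $\boldsymbol D+8d$. Put $E'=4d\sum_t(h_t+\bar c)$. Four applications of (4.2) give
$$F(\boldsymbol x,\boldsymbol D)\le\Psi(\hat{\boldsymbol z},\boldsymbol D')+2E'\le\Psi(\boldsymbol z^\circ,\boldsymbol D')+2E'\le F(\boldsymbol x^*,\boldsymbol D+8d)+4E'.$$
This is the claim with $\delta=8d$. ■

**Remark 4.4.** Suppose the uncertainty is decision-independent, with bounds $-\alpha_ix_i^{\max}\le\xi_i\le\beta_ix_i^{\max}$. Each period cost is then the maximum of two affine functions of $\sum_ix_{it}$ and $\sum_ic_ix_{it}$. Minimizing the total cost over flows in the networks (a) is a linear program of size polynomial in $\mathcal L$ and $k$. For an $\varepsilon$-fine portfolio and $k\ge1/\varepsilon$, the variance argument for (4.5) shows that independent rounding has expected error $O(\varepsilon)C\sum_tL_t$. The hardness in Theorem 2.1 is therefore caused by the decision dependence.

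## 5 Conclusions

We have shown that the aggregate flexibility of a portfolio of resources (1.1) is captured, after convexification, by a number of resources that depends only on the accuracy. Neither a longer horizon nor a wider spread of time constants requires a larger model. This yields a randomized additive approximation scheme for robust DR portfolio management with decision-dependent uncertainty, for any number of resources and periods. A fully polynomial scheme is impossible unless $\mathcal{NP}=\mathcal{RP}$.

The results are theoretical. The exponent $16$ has not been optimized, and the running times are far from practical. The proofs also use Assumption 1 and the time invariance of the resource parameters. It remains open to find the smallest possible core, and to decide whether a bound independent of the horizon survives time-varying availability or cumulative energy limits.
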